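# The Price of an Unknown Gap in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with $d$ independent items and decisions of size at most $m$. The algorithm AESCB of Cuvelier, Combes and Gourdin has asymptotic regret $O(d(\ln m)^2\ln T/\Delta_{\min})$, whether or not it is told the minimal gap $\Delta_{\min}$. We show that at polynomial horizons this information is worth a factor $m$, up to logarithms. If the learner is promised that $\Delta_{\min}\ge\gamma$, the best regret guarantee over paths in acyclic graphs is of order
$$\frac{d\ln T}{\Delta_{\min}}+d\min\Big\{\frac{m}{\Delta_{\min}},\frac1\gamma\Big\},$$
up to powers of $\ln d$ in the second term and an additive $O(dm)$. The lower bound holds for all policies, and the upper bound is attained in polynomial time. Informed and uninformed learners are also separated by a factor of nearly $m$ on knapsack sets and bipartite matchings.

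## 1 Introduction

In a combinatorial semi-bandit, a learner picks a decision $x(t)$ from a known set $\mathcal X\subset\{0,1\}^d$ in each of $T$ rounds. Item $i$ yields a random reward with unknown mean $\theta_i$. The learner observes the rewards of the selected items and earns their sum. Its regret is
$$R(T)=T\max_{x\in\mathcal X}\theta^\top x-\sum_{t=1}^T\mathbb E\big(\theta^\top x(t)\big).$$

Cuvelier, Combes and Gourdin [6] showed how to exploit independence between items in polynomial time. They analyze AESCB both with and without knowledge of $\Delta_{\min}$. The asymptotic bound is the same in both cases, and they stress that this knowledge is not needed. Both finite-time bounds contain a further term, at least of order $dm/\Delta_{\min}$, which dominates until $\ln T$ is of order $m$. We ask whether this term can be removed on the sets they consider.

**Contribution.** Up to logarithms, the factor $m$ in this term can be removed when the gap is known, and cannot be removed when it is unknown. We also determine what happens in between.

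Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the lower bound. Section 5 describes an algorithm that exploits a bound on the gap, and Section 6 gives a polynomial-time counterpart. Section 7 deduces the separation and Section 8 concludes. Full proofs are in the appendix.

## 2 Semi-Bandits with a Promise

### 2.1 Model

The rewards $Z_i(t)\in[0,1]$ are independent across items and i.i.d. over time. We write $m=\max_{x\in\mathcal X}\mathbf 1^\top x$, $\theta^\star=\max_{x\in\mathcal X}\theta^\top x$ and $\Delta_x=\theta^\star-\theta^\top x$. The smallest positive gap is $\Delta_{\min}$. We assume $d,T\ge2$.

The learner knows $\mathcal X$, $T$ and a *promise* $\gamma\in[0,1]$ such that $\Delta_{\min}\ge\gamma$. The usual model is $\gamma=0$. Policies may be randomized. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Combinatorial Sets

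**Paths.** Here $\mathcal X$ is the set of source-destination paths of a directed acyclic graph, and the items are its arcs. Parallel arcs are allowed.

**Knapsack-like sets.** Here $\mathcal X=\{x\in\{0,1\}^d:Ax\le c\}$, where $A$ and $c$ have positive integer entries.

**Matchings.** Here $\mathcal X$ is the set of all matchings of a bipartite graph.

**Path representations.** A path representation of $\mathcal X$ is an acyclic graph in which every arc lies on a source-destination path and carries at most one item. No path may carry an item twice, and $\mathcal X$ must be the family of item sets of source-destination paths. We denote by $S$ the total number of vertices and arcs, and by $M$ the largest number of arcs on a path.

Paths represent themselves, with $M=m$. For a knapsack-like set, take vertices $(i,c')$ with $0\le i\le d$ and $0\le c'\le c$, and source $(0,0)$. For $i'>i$, an arc from $(i,c')$ to $(i',c'+Ae_{i'})$ carries item $i'$. Delete unreachable vertices, and join all others to a destination by empty arcs. Then $M=m+1$, and $S$ is polynomial in $d$ and $\prod_l(1+c_l)$.

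### 2.3 Exploration

Our algorithms run in phases. Each phase plays a list of decisions fixed at its start and uses only its own samples. Let $n_i$ and $\hat\theta_i$ be the sample count and empirical mean of item $i$ in the phase, and let $\sigma^2(x)=\sum_{i:x_i=1}1/n_i$. If $\sigma^2(x)<\infty$, Hoeffding's lemma gives, conditionally on the past,
$$\mathbb E\,e^{\lambda(\hat\theta-\theta)^\top x}\le e^{\lambda^2\sigma^2(x)/8}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$
We use the following standard form of the Kiefer–Wolfowitz theorem [10].

**Lemma 2.1.** *For nonempty $\mathcal F\subset\{0,1\}^d$ and $v>0$, there is a list of members of $\mathcal F$, of length between $2d/v$ and $2d/v+d+1$, such that $\sigma^2(x)\le v$ for all $x\in\mathcal F$. It can be found with $O(d\ln d)$ linear maximizations over $\mathcal F$ and $\mathrm{poly}(d)$ further operations.*

We call playing this list *exploring $\mathcal F$ at level $v$*.

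## 3 Related Work and Contribution

CUCB has regret $O(dm\ln T/\Delta_{\min})$ without any independence assumption [12]. ESCB [5, 7] and AESCB [6] replace $m$ by $(\ln m)^2$ in the leading term. Wagenmaker, Katz-Samuels and Jamieson [16] later obtained the leading term $d\ln T/\Delta_{\min}$, which is optimal [5, 7]. Their second term involves a squared Gaussian width, which they bound by $O(dm\ln d)$. The Thompson sampling bound of Zhang and Combes [17] has a second term $d^2m\ln m\ln\ln T/\Delta_{\min}$. For matroids, no such extra factor is needed [11].

The closest lower bound is due to Chen, Gupta, Li, Qiao and Wang [4]. They show that a factor $\ln|\mathcal X|$ is unavoidable in pure exploration, using set systems with small pairwise intersections. The hardness of that construction does not come from an unknown gap. On the sets studied here, we find that it does.

In classical bandits, the gap alone is worth little. Knowing it does not remove the $\ln T$ term [1]. For two Gaussian arms it improves the asymptotic regret by a factor four [9].

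Our lower bound uses the moment-matching method developed for $\ell_1$-norm estimation by Lepski, Nemirovski and Spokoiny [14] and by Cai and Low [2]. To respect the promise, we construct priors supported on the integers. Our algorithms build on phased elimination [13]. Describing the surviving decisions by a linear threshold, and searching them by a constrained maximization, follows [4, 6].

**Our main contribution.** We show that adapting to $\Delta_{\min}$ costs a factor polynomial in the dimension, and we give the trade-off between promise and regret up to logarithms. We know of no earlier result of this kind for semi-bandits. Table 1 compares the bounds.

| Result | Uses a promise | Regret |
|---|---|---|
| CUCB [12] | no | $dm\ln T/\Delta_{\min}$ |
| AESCB [6] | optionally | $d(\ln m)^2(\ln T+m\ln\ln T)/\Delta_{\min}+dm^3/\Delta_{\min}^2$ |
| RegretMED [16] | no | $d\ln T/\Delta_{\min}+\tilde O(dm/\Delta_{\min})$ |
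| Sections 5 and 6 | yes | $d\ln T/\Delta_{\min}+\tilde O(d\min\{m/\Delta_{\min},1/\gamma\})$ |
| Section 4, any policy | yes | $\tilde\Omega(d\min\{m/\Delta_{\min},1/\gamma\})$ |

*Table 1. Tildes hide logarithms. Terms depending only on $d$ and $m$ are omitted.*

## 4 Regret Lower Bound

### 4.1 Statement

The network $\mathcal N(K,r,\ell)$ has $K+1$ parallel branches from the source to the destination. Branch $0$ is a single path with $r\ell$ arcs. Each other branch is a series of $r$ *stages*, and each stage consists of two parallel *lanes* of $\ell$ arcs. Thus $m=r\ell$ and $d=(2K+1)m$.

**Theorem 4.1.** *There are absolute constants $c_0>0$ and $r_0$ with the following property. Let $K,\ell\ge1$, $r\ge r_0$, $0<\gamma\le1/r$ and $T\ge\ell/\gamma^2$, and put $\Delta=r\gamma/24$. For every policy on $\mathcal N(K,r,\ell)$, there is a Bernoulli instance with a unique optimal decision such that either*

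*(i) $\Delta_{\min}\ge\gamma$ and $R(T)\ge\Delta T/8$, or*

*(ii) $\Delta_{\min}\ge\Delta$ and*
$$R(T)\ge\frac{c_0\,d}{\gamma\ln r}\ge\frac{c_0}{24}\cdot\frac{d}{\Delta_{\min}}\cdot\frac{r}{\ln r}.$$

Case (i) is linear regret on an instance that satisfies the promise. A policy that avoids it pays nearly $d/\gamma$, although the true gap is at least $r\gamma/24$. Any ratio $r$ between a constant and $m$ can be realized, up to rounding.

**Claim 4.2.** *For $\gamma$ below an inverse polynomial in $d$, Theorem 4.1 also holds, after decreasing $c_0$, on:*

- *the matchings of a bipartite graph with $d,m=\Theta(r\ell)$;*
- *a knapsack set with one constraint, capacity $\mathrm{poly}(d)$, $m=r+1$ and $d=\Theta(Kr)$, where $\ell=1$.*

### 4.2 Theorem 4.1: Sketch of Proof

The lanes of stage $j$ have values $\ell/2\pm\gamma\xi_j$, where $\xi_j$ is an integer. All gaps are then multiples of $\gamma$, and the best path of the branch has value $m/2+\gamma\sum_j|\xi_j|$.

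We draw the $\xi_j$ from one of two laws. These laws share their first $\Theta(\ln r)$ moments, but their mean absolute values differ by a constant. Under one law the branch is worse than branch $0$ by at least $\Delta$, and under the other it is better by at least $\Delta$. Telling them apart takes $\Omega(\ell/(\gamma^2\ln r))$ plays of the branch. Each play costs at least $\Delta$, and there are $K$ branches to test.

## 5 Elimination with a Promise

A promise allows the learner to discard decisions without sampling them. Suppose all remaining candidates are known to have gap at most $\epsilon$, and two of them use the same branch but differ in more than $\epsilon/\gamma$ stages. Then neither can be the unique optimum, since each of these stages would cost the other at least $\gamma$. We now make this reasoning general.

### 5.1 The Algorithm

**Definition 5.1 (Cluster).** A *$\kappa$-witness* for $x$ in $\mathcal F\subset\mathcal X$ is a vector $w\in\mathbb R^d$ such that
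$$w^\top(x-y)\ge1\quad\forall y\in\mathcal X\setminus\{x\},\qquad w^\top(x-y)\le\kappa\quad\forall y\in\mathcal F.$$
The set $\mathcal F$ is a *$\kappa$-cluster* if each of its members has a $\kappa$-witness in $\mathcal F$. We denote by $H(\kappa)$ the largest value of $\ln|\mathcal F|$ over $\kappa$-clusters.

A singleton $\{x\}$ is always a cluster, with witness $2x-\mathbf 1$.

**Definition 5.2 (Cluster Elimination).** Given $\gamma>0$, start from $\mathcal F=\mathcal X$. In phase $j=0,1,\dots$, set $\epsilon_j=m2^{-j}$ and do the following.

1. While some member of $\mathcal F$ has no $(\epsilon_j/\gamma)$-witness in $\mathcal F$, remove one such member.
2. Explore $\mathcal F$ at level $\epsilon_j^2/(32\ln(2|\mathcal F|T^2))$.
3. Keep the members whose empirical value is within $\epsilon_j/4$ of the largest one.

### 5.2 Regret Analysis

**Theorem 5.3.** *If the optimal decision is unique and $\Delta_{\min}\ge\gamma>0$, Cluster Elimination satisfies*
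$$R(T)=O\Big(\frac{d\ln T}{\Delta_{\min}}+d\sum_{j:\,\epsilon_j\ge\Delta_{\min}}\frac{H(\epsilon_j/\gamma)}{\epsilon_j}+dm\Big).$$

Ordinary phased elimination has $\ln|\mathcal X|$ in place of $H(\epsilon_j/\gamma)$. For matchings, clusters are far smaller than $\mathcal X$.

**Claim 5.4.** *For the matchings of any bipartite graph, $H(\kappa)=O(\kappa(\ln d)^4)$ for all $\kappa\ge1$. Under the assumptions of Theorem 5.3,*
$$R(T)=O\Big(\frac{d\ln T}{\Delta_{\min}}+d\min\Big\{\frac{m\ln d}{\Delta_{\min}},\frac{(\ln d)^5}{\gamma}\Big\}+dm\Big).$$

## 6 Elimination in Polynomial Time

Cluster Elimination enumerates $\mathcal X$. Given a path representation, we can avoid this by adapting the path-doubling technique for shortest paths.

We maintain a library $\mathcal L_j$ of paths, called *segments*. A *route* is a sequence of segments forming a source-destination path. Initially the segments are the arcs, and all routes are *active*. In phase $j$, let $\mathcal C_j$ consist of the segments and the concatenations of two segments. Set
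$$\epsilon_j=M(5/6)^j,\qquad\kappa_j=\min\{M,\max\{1,\epsilon_j/\gamma\}\},\qquad\tau_j=\frac{\epsilon_j}{70\kappa_j},$$
$$L_j=\ln(2|\mathcal C_j|)+\frac{2\ln T}{\kappa_j},\qquad\lambda_j=\frac{L_j}{\tau_j},\qquad v_j=\frac{4\kappa_j\tau_j}{\lambda_j},$$
with $\kappa_j=M$ if $\gamma=0$. The phase has three steps.

**Step 1: exploration.** Explore the decisions carried by active routes at level $v_j$. Put $g_i=\hat\theta_i-\lambda_j/(8n_i)$, with $g_i=-\infty$ if $n_i=0$. For a path $p$, let $g(p)$ be the sum of $g_i$ over its items.

**Step 2: merging.** If $\kappa_{j+1}<\kappa_j$, consider each pair of vertices joined by a concatenation of two segments of $\mathcal L_j$. Add to the library one such concatenation that maximizes $g$. Otherwise leave the library unchanged. The result is $\mathcal L_{j+1}$.

**Step 3: elimination.** Give each $p\in\mathcal L_{j+1}$ the score $a(p)=\lfloor g(p)/\tau_j\rfloor-1$. The score of a route is the sum of the scores of its segments. A route is active in the next phase if its score is within $5\kappa_j$ of the largest score of any route.

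**Theorem 6.1.** *Suppose $\mathcal X$ has a path representation with parameters $S$ and $M$, and $\Delta_{\min}\ge\gamma\ge0$. The optimal decision need not be unique. The above algorithm satisfies*
$$R(T)=O\Big(\frac{d\ln T}{\Delta_{\min}}+d\,(\ln S)\min\Big\{\frac{M}{\Delta_{\min}},\frac{\ln(2M)}{\gamma}\Big\}+dM\Big).$$
*Apart from recording observations, it uses $\mathrm{poly}(d,S)\ln T$ arithmetic operations in total.*

The proof shows that in phase $j$ some optimal route has at most $\kappa_j$ segments. Most pairs of consecutive segments on this route are estimated to accuracy finer than $\gamma$. By the promise, their replacements in Step 2 are exactly optimal. Hence the number of segments decreases geometrically, and so does the cost of the union bound over routes.

## 7 The Price of an Unknown Gap

Call an algorithm *informed* if it is run with $\gamma=\min\{1,\Delta_{\min}\}$. We use the algorithm of Section 6 for paths and knapsack sets, and that of Section 5 for matchings.

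**Corollary 7.1.** *Each of these three families contains sets with $m$ arbitrarily large and $d=\Theta(m)$ on which the following holds at some horizon $T=\mathrm{poly}(d)$. For every policy that is not told the gap, there is an instance on which its regret is $\Omega(m/(\ln d)^p)$ times that of the informed algorithm. Here $p=3$ for paths and knapsack sets, and $p=6$ for matchings.*

**Proof.** Take $K=1$, with $\ell=2$ for paths and matchings and $\ell=1$ for knapsack sets. Then $r=\Theta(m)$. Apply Theorem 4.1 or Claim 4.2 with an inverse polynomial $\gamma\le r^{-2}$ and $T=\lceil d/\gamma^2\rceil$.

If $\Delta_{\min}\ge u$ for some $u\le1/r$, the informed regret is $O(d(\ln d)^{p-1}/u)$. In case (i), take $u=\gamma$; the policy has regret at least $rd/(192\gamma)$. In case (ii), take $u=r\gamma/24$; the policy has regret at least $c_0d/(\gamma\ln r)$. ∎

## 8 Conclusion

On paths, knapsack sets and matchings, no amount of computation removes the term $dm/\Delta_{\min}$ from the guarantee of AESCB, beyond logarithmic factors. Knowing the gap up to a constant reduces the factor $m$ to a power of $\ln d$.

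Our bounds leave the exact logarithmic factors open. We also do not know whether the informed bound for matchings is attainable in polynomial time, or whether it extends to all matroid intersections.

## Appendix A: Proofs of Theorem 4.1 and Claim 4.2

**Lemma A.1.** *For each integer $k\ge1$, there are laws $\nu_0,\nu_1$ on $\{-2k,\dots,2k\}$ with equal moments up to order $2k$, such that $\nu_1(0)=0$ and $\mathbb E_{\nu_1}|\xi|-\mathbb E_{\nu_0}|\xi|\ge1/6$.*

**Proof.** Let $b_j=\binom{2k}{k+j}/\binom{2k}{k}$, and define the symmetric signed measure
$$\mu=\sum_{|j|\le k}\frac{(-1)^jb_j}{1-4j^2}\Big(\delta_{2j}-\frac{\delta_1+\delta_{-1}}2\Big).$$
Odd polynomials integrate to zero by symmetry. If $f$ is even of degree at most $2k$, write $f(u)-f(1)=(1-u^2)q(u)$. Then
$$\int f\,d\mu=\sum_{|j|\le k}(-1)^jb_j\,q(2j)=0,$$
because this is a multiple of a finite difference of order $2k$, and $\deg q<2k$. Moreover,
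$$\int|u|\,d\mu=-\Big(1-\frac{2b_1}3+\frac{2b_2}5-\cdots\Big)\le-\frac13,$$
since the terms alternate and decrease in size.

We have $\sum_{j\in\mathbb Z}1/|1-4j^2|=2$. Hence the positive and negative parts of $\mu$ have a common mass in $(0,2]$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. Finally, $\mu(\{0\})=1$, so $\nu_1(0)=0$. ∎

### A.1 Proof of Theorem 4.1

**Priors.** Take $k=\lceil\log_2(20r)\rceil$, and let $s$ be an integer nearest to $\frac r2(\mathbb E_{\nu_0}|\xi|+\mathbb E_{\nu_1}|\xi|)$. Define two laws on $\mathbb Z^r$:

- $\pi_0$ is $\nu_0^{\otimes r}$ conditioned on $\sum_j|\xi_j|\le s-r/24$;
- $\pi_1$ is $\nu_1^{\otimes r}$ conditioned on $\sum_j|\xi_j|\ge s+r/24$.

Before conditioning, the sum has variance at most $rk^2$. For $r\ge24$, either condition fails only if the sum deviates from its mean by at least $r/48$. By Chebyshev's inequality this has probability at most $2304k^2/r$, which is below $1/20$ when $r_0$ is large.

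**Instances.** Give each branch $h\ge1$ a vector $\xi^h\in\mathbb Z^r$. In stage $j$, the arcs of one lane have mean $\frac12+\gamma\xi^h_j/\ell$, and those of the other have mean $\frac12-\gamma\xi^h_j/\ell$. The arcs of branch $0$ have mean $\frac12+\gamma s/m$. All means are within $2k\gamma\le\frac12$ of $\frac12$.

Under $\mathbb P_0$, the vectors $\xi^h$ are independent with law $\pi_0$. Under $\mathbb P_h$, the vector $\xi^h$ has law $\pi_1$ instead.

All path values lie in $m/2+\gamma\mathbb Z$. Branch $0$ has value $m/2+\gamma s$, and the best value in branch $h$ is $m/2+\gamma\sum_j|\xi^h_j|$. Say that a decision *touches* branch $h$ if it contains an item of that branch. Then:

- (a) In every instance $\Delta_{\min}\ge\gamma$, and the optimum is unique. Under $\mathbb P_h$, uniqueness uses $\nu_1(0)=0$.
- (b) Under $\mathbb P_0$, the gap $\Delta_x$ is at least $\Delta$ times the number of branches $h\ge1$ that $x$ touches. Every suboptimal decision has gap at least $\Delta$.
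- (c) Under $\mathbb P_h$, every decision that does not touch branch $h$ has gap at least $\Delta$.

**Indistinguishability.** Let $n=\lfloor\ell/(96k\gamma^2)\rfloor$, and consider the first $n$ samples of every arc of one stage. Encode them as signs, reversing the signs on the second lane. Given $\xi$, these are $N=2\ell n$ independent signs $y_i$ with mean $u=2\gamma\xi/\ell$. Their density with respect to the uniform law is
$$\prod_i(1+uy_i)=\sum_{I\subset\{1,\dots,N\}}u^{|I|}\prod_{i\in I}y_i.$$
Let $p_0,p_1$ be the averages of this density under $\nu_0,\nu_1$. We have $|u|\le\bar u=4k\gamma/\ell$ and $N\bar u^2\le k/3$. Parseval's identity and Lemma A.1 give
$$\|p_0-p_1\|_2^2=\sum_{j>2k}\binom Nj\big(\mathbb E_{\nu_0}u^j-\mathbb E_{\nu_1}u^j\big)^2\le4\sum_{j>2k}\Big(\frac{eN\bar u^2}{j}\Big)^j\le4\cdot2^{-2k}.$$
So the total variation distance for one stage is at most $2^{-k}$. Now add the $r$ stages and account for the two conditionings. The laws of the first $n$ samples of all arcs of branch $h$, under $\mathbb P_0$ and $\mathbb P_h$, are at distance at most $r2^{-k}+2/20<1/4$.

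**Regret.** Let $N_h$ be the number of rounds in which the policy touches branch $h$. The event $\{N_h\le n\}$ is determined by those samples, the samples of the other branches and the policy's randomness. The last two are independent of the first and have the same law under both measures. Therefore
$$\mathbb P_h(N_h\le n)\ge\mathbb P_0(N_h\le n)-1/4.$$

Suppose $\mathbb P_0(N_h\le n)\ge1/2$ for some $h\ge1$. By (c), the average regret under $\mathbb P_h$ is at least $\Delta(T-n)/4\ge\Delta T/8$. Some instance then satisfies (i).

Otherwise, by (b), the average regret under $\mathbb P_0$ is at least
$$\frac{K\Delta(n+1)}2\ge\frac{Kr\ell}{4608\,k\gamma}.$$
Since $Kr\ell\ge d/3$ and $k=O(\ln r)$, some instance satisfies (ii). ∎

### A.2 Proof of Claim 4.2

In both cases we add new items to the arcs of the network. We then choose base means $\theta^0\in[\frac14,\frac34]^d$ that are maximized exactly on a set $\mathcal Y\subset\mathcal X$, with every other decision losing at least $\rho=1/\mathrm{poly}(d)$.

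**Matchings.** Take $K=1$. Give each vertex except the destination a left copy, and each vertex except the source a right copy. An arc $(u,w)$ becomes an edge from the left copy of $u$ to the right copy of $w$. Also join the two copies of each internal vertex.

Since the network is acyclic, perfect matchings correspond bijectively to source-destination paths. Let $\mathcal Y$ be the set of perfect matchings, with $\theta^0_i=\frac12$ and $\rho=\frac12$.

**Knapsack sets.** Take $\ell=1$, and add one *tag* item for each branch $h=0,\dots,K$. Write weights as four-digit numbers in base $B=2(r+1)rK^2$, with the leading digit first:

- an arc of branch $h$ has weight $(1,0,h,h^2)$;
- tag $h$ has weight $(1,1,r(K-h),r(K^2-h^2))$;
- the capacity is $(r+1,1,rK,rK^2)$.

A feasible set has at most $r+1$ items, so no carries occur. A set that fills the capacity exactly must consist of one tag $h$ and $r$ arcs. Their branches $h_i$ satisfy $\sum h_i=rh$ and $\sum h_i^2=rh^2$, so all $h_i$ equal $h$.

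Thus the set $\mathcal Y$ of exact fillings consists of a tag together with any $r$ arcs of its branch. Take $\theta^0_i=A_i/(4B^3)$, where $A_i$ is the weight of item $i$, and $\rho=1/(4B^3)$. The $r$ largest of the numbers $\pm\gamma\xi^h_j$ sum to $\gamma\sum_j|\xi^h_j|$, as for paths.

**Rewards.** A new item has constant reward $\theta^0_i$. An arc has reward $\theta^0_i+\frac12(Z_i-\frac12)$, where $Z_i$ is the Bernoulli variable of Section A.1 built with $2\gamma$ in place of $\gamma$. The means deviate from $\theta^0$ exactly as they previously deviated from $\frac12$. So (a)–(c) hold within $\mathcal Y$.

If $\gamma\le\rho/(8d^2)$, these deviations change the value of any decision by at most $2kd\gamma\le\rho/4$. Every decision outside $\mathcal Y$ then has gap at least $\rho/2\ge K\Delta$. Hence (a)–(c) hold on all of $\mathcal X$. The rest of Section A.1 applies with $n=\lfloor\ell/(384k\gamma^2)\rfloor$. ∎

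## Appendix B: Proofs of Lemma 2.1 and Theorem 5.3

**Proof of Lemma 2.1.** Let $I$ be the set of items used by members of $\mathcal F$. For each $i$, pick a member maximizing $x_i$, and let $w$ be the average of these $d$ members. Then $w_i\ge1/d$ on $I$.

While some $x\in\mathcal F$ has $\sum_{i:x_i=1}1/w_i>2d$, replace $w$ by $(2dw+x)/(2d+1)$. This increases $\sum_{i\in I}\ln w_i$ by at least
$$\sum_{i:x_i=1}\ln\Big(1+\frac1{2dw_i}\Big)-d\ln\Big(1+\frac1{2d}\Big)\ge\ln2-\frac12.$$
The potential starts at or above $-d\ln d$ and never exceeds $0$, so there are $O(d\ln d)$ iterations.

By Carathéodory's theorem, write the final $w$ as a convex combination $\sum\alpha_xx$ with at most $d+1$ terms. Play each $x$ exactly $\lceil2d\alpha_x/v\rceil$ times. Then $n_i\ge2dw_i/v$, which gives the result. ∎

**Proof of Theorem 5.3.** We maintain the following invariant at the start of phase $j$: the optimum $x^\star$ is in $\mathcal F$, and all members of $\mathcal F$ have gap at most $\epsilon_j$. It holds for $j=0$.

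Under the invariant, $\theta/\gamma$ is an $(\epsilon_j/\gamma)$-witness for $x^\star$ throughout the first step. So $x^\star$ survives this step, after which $\ln|\mathcal F|\le H(\epsilon_j/\gamma)$.

By (1), with probability at least $1-T^{-2}$ every remaining member is estimated within $\epsilon_j/8$. In that case the third step keeps $x^\star$, and keeps only decisions with gap at most $\epsilon_j/2$. This restores the invariant.

At most $T$ phases begin, so failures contribute at most $m$ to the regret. While the invariant holds, a phase with $\epsilon_j<\Delta_{\min}$ has no regret. Any other phase has regret at most
$$\frac{64d\,\big(H(\epsilon_j/\gamma)+\ln(2T^2)\big)}{\epsilon_j}+(d+1)\epsilon_j.$$
Summing over $j$ proves the theorem. ∎

## Appendix C: Proof of Claim 5.4

We use the following weak form of Seymour's theorem on feedback arc sets [15], in the weighted version of Even, Naor, Schieber and Sudan [8].

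**Proposition C.1 ([8, 15]).** *Let a digraph on $n\ge2$ vertices have arc weights $p_e\ge0$ and lengths $l_e\ge0$, such that every directed cycle has length at least $1$. Its vertices can be ordered so that the backward arcs have total weight $O((\ln n)^2)\sum_ep_el_e$.*

**Circulations.** Delete isolated vertices and orient all edges from left to right. Add a new vertex, with an arc to each left vertex and an arc from each right vertex. The resulting digraph has $n\le2d+1$ vertices and at most $3d$ arcs. Its $0/1$ circulations correspond bijectively to matchings. We extend witnesses by zero on the new arcs.

Let $\mathcal F$ be a $\kappa$-cluster, and let $x\in\mathcal F$ have witness $w$. Form the residual digraph $D_x$ by reversing the arcs used by $x$. Give length $w_e$ to reversed arcs and $-w_e$ to the others.

For any circulation $y$, the set $x\triangle y$ is *balanced* in $D_x$, meaning that in-degrees equal out-degrees. Its length is $w^\top(x-y)$. Conversely, every directed cycle of $D_x$ equals $x\triangle y$ for some circulation $y\ne x$, so it has length at least $1$. Adding shortest-path potentials makes all lengths nonnegative without changing the length of any balanced set. Call the new lengths $l_e$.

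**Halving.** Suppose that $\mathcal G\subset\mathcal F$ is nonempty, and that the vertices are partitioned into blocks so that all members of $\mathcal G$ agree on every arc joining two blocks.

Fix $x\in\mathcal G$, and let $p_e$ be the fraction of $y\in\mathcal G$ with $e\in x\triangle y$. Then $\sum_ep_el_e\le\kappa$. Proposition C.1 orders $D_x$ so that the backward arcs have weight at most $W=O(\kappa(\ln d)^2)$. Split each block into its first and second halves in this order.

For $y\in\mathcal G$, the set $x\triangle y$ is balanced and has no arc between old blocks. Within each old block, it therefore crosses from the first half to the second as often as it crosses back. The latter crossings are backward arcs. On average over $y$, the set $x\triangle y$ thus has at most $2W$ arcs between new blocks.

At least half of the members of $\mathcal G$ have at most $4W$ such arcs. By the pigeonhole principle, some subfamily of size at least
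$$\frac{|\mathcal G|}{2(3d+1)^{4W}}$$
agrees on every arc between new blocks.

**Conclusion.** Start from $\mathcal G=\mathcal F$ and a single block. After $\lceil\log_2n\rceil$ halvings all blocks are singletons, so the subfamily has one member. Hence
$$\ln|\mathcal F|\le\lceil\log_2n\rceil\big(\ln2+4W\ln(3d+1)\big)=O(\kappa(\ln d)^4).$$

We also have $H(\kappa)\le\ln|\mathcal X|\le m\ln(d+1)$. This second bound shows that the sum in Theorem 5.3 is $O(m\ln d/\Delta_{\min})$. Alternatively, use the first bound for the $O(\ln(2m))$ phases with $\gamma\le\epsilon_j\le m\gamma$, and the second for the earlier phases. This gives $O((\ln d)^5/\gamma)$. ∎

## Appendix D: Proof of Theorem 6.1

For a path or route $p$, let $\theta(p)$ and $\sigma^2(p)$ be the sums of $\theta_i$ and of $1/n_i$ over its items. Consider the invariant

> $(I_j)$: in phase $j$, every active route has gap at most $\epsilon_j$, and some optimal active route has at most $\kappa_j$ segments.

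Since $\epsilon_0=\kappa_0=M$, the invariant $(I_0)$ holds. Assume $(I_j)$ and condition on the past. We show that $(I_{j+1})$ fails with probability at most $3T^{-2}$. We drop the index $j$, and fix an optimal active route $P$ with $q\le\kappa$ segments. Note that $\sigma^2(P)\le v$ and $e^{-L\kappa}\le T^{-2}$.

**Concentration.** Let $z>0$, and let $p$ be a path whose items are all sampled. By (1) and Markov's inequality,
$$\mathbb P\big(g(p)\ge\theta(p)+z\tau\big)\le e^{-Lz},\qquad\mathbb P\Big(g(p)\le\theta(p)-\frac{\lambda\sigma^2(p)}4-z\tau\Big)\le e^{-Lz}.\tag{2}$$
The first inequality is trivial for all other paths.

Since $\sum_{q'\ge1}|\mathcal C|^{q'}e^{-L(q'+\kappa)}\le e^{-L\kappa}$, the following holds except with probability $T^{-2}$. For every $q'$ and every concatenation $P'$ of $q'$ members of $\mathcal C$,
$$g(P')\le\theta(P')+(q'+\kappa)\tau.\tag{3}$$
Since $\lambda v/4=\kappa\tau$, except with probability $T^{-2}$ we also have
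$$g(P)\ge\theta^\star-2\kappa\tau.\tag{4}$$

**Merging.** We find an optimal route $P^+$ over $\mathcal L_{j+1}$ that has at most $\kappa_{j+1}$ segments and satisfies $g(P^+)\ge g(P)$. If $q\le\kappa_{j+1}$, take $P^+=P$.

Otherwise $\kappa\ge q>\kappa_{j+1}\ge\max\{1,5\kappa/6\}$, so Step 2 performs merges. Also $\kappa_{j+1}<M$, which gives $\kappa>\kappa_{j+1}\ge5\epsilon/(6\gamma)$. It follows that $55\tau<\gamma$.

Group the segments of $P$ into $b=\lfloor q/2\rfloor$ disjoint consecutive pairs. Then $b\ge q/3\ge\kappa/3.6$. Call a pair $p$ *light* if $\sigma^2(p)\le4v/b$. At most $b/4$ pairs are not light, and a light pair satisfies
$$\lambda\sigma^2(p)/4\le4\kappa\tau/b\le15\tau.$$

Call a pair $p$ *unlucky* if either of the following occurs:

- $g(p)\le\theta(p)-\lambda\sigma^2(p)/4-20\tau$;
- $g(p')\ge\theta(p')+20\tau$ for some $p'\in\mathcal C$ with the same endpoints as $p$.

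By (2), each pair is unlucky with probability at most $2|\mathcal C|e^{-20L}\le e^{-19L}$.

These events depend on disjoint sets of items for different pairs. Indeed, if paths joining the endpoints of two different pairs shared an item, substituting both into $P$ would give a path carrying that item twice. The events are therefore independent. As $L\ge\ln2$, the probability that at least $b/4$ pairs are unlucky is at most
$$2^be^{-19Lb/4}\le e^{-15Lb/4}\le e^{-L\kappa}\le T^{-2}.$$

Outside this event, at least $b/2\ge q/6$ pairs are light and not unlucky. For such a pair $p$, let $p'$ be the segment that Step 2 selects between its endpoints. Then
$$\theta(p')\ge g(p')-20\tau\ge g(p)-20\tau\ge\theta(p)-55\tau>\theta(p)-\gamma.$$
Substituting $p'$ for $p$ in $P$ gives a decision with gap below $\gamma$. By the promise this gap is zero, so $\theta(p')=\theta(p)$.

Making all these substitutions gives an optimal route $P^+$ with at most $5q/6\le\kappa_{j+1}$ segments. None of them decreases $g$.

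**Elimination.** A route $P'$ with $q'$ segments satisfies
$$g(P')-2q'\tau\le\tau a(P')\le g(P')-q'\tau.$$
Since $\mathcal L_{j+1}\subset\mathcal C$, inequalities (3) and (4) give
$$\tau a(P')\le\theta(P')+\kappa\tau\quad\text{for every route }P',\qquad\tau a(P^+)\ge\theta^\star-4\kappa\tau.$$
So the score of $P^+$ is within $5\kappa$ of the largest score, and $P^+$ is active. Every active route $P'$ satisfies
$$\theta(P')\ge\tau a(P^+)-6\kappa\tau\ge\theta^\star-10\kappa\tau=\theta^\star-\epsilon/7.$$
This proves $(I_{j+1})$.

**Regret bound.** At most $T$ phases begin, so failures contribute at most $3m$. Under $(I_j)$, phase $j$ has no regret if $\epsilon_j<\Delta_{\min}$. Otherwise, since $v_j=\epsilon_j^2/(1225\kappa_jL_j)$, its regret is at most
$$\frac{2450\,d\,\big(\kappa_j\ln(2|\mathcal C_j|)+2\ln T\big)}{\epsilon_j}+(d+1)\epsilon_j.$$

Merges occur in $O(\ln(2M))$ phases, each of which adds at most $S^2$ segments. Hence $\ln(2|\mathcal C_j|)=O(\ln S)$.

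For $\epsilon_j\ge\Delta_{\min}\ge\gamma$, we have $\kappa_j/\epsilon_j=\min\{M/\epsilon_j,1/\gamma\}$. The sum of these ratios is at most $6M/\Delta_{\min}$. Splitting it at $\epsilon_j=M\gamma$ shows that it is also $O(\ln(2M)/\gamma)$. Over the same phases, $\sum1/\epsilon_j\le6/\Delta_{\min}$ and $\sum\epsilon_j\le6M$. The regret bound follows.

**Complexity.** Phase $j$ lasts at least $\epsilon_j^{-2}$ rounds unless the horizon is reached, so there are $O(\ln(MT))$ phases. The library has polynomial size. By Lemma 2.1, it remains to maximize a linear function over the active routes. This is a budgeted linear maximization in the sense of [6].

Ignore segments with score $-\infty$ and the vertices that become unreachable without them. Let $\phi(u)$ be the largest score of a sequence of segments from the source to $u$. Give a segment $p$ from $u$ to $u'$ the slack $\phi(u')-\phi(u)-a(p)$, a nonnegative integer. A route is active exactly when its total slack is at most $5\kappa_j\le5M$. Standard dynamic programming in topological order [3], over pairs of a vertex and a slack, solves the maximization in polynomial time. ∎
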